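# A Short Stability Proof for the Prediction Errors in Geometric $L_1$ Adaptive Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the geometric $L_1$ adaptive attitude controller of Kotaru, Edmonson and Sreenath. Their main theorem states that the errors between the quadrotor and its reference model are exponentially input-to-state stable, and their proof gives a residual that shrinks as the adaptation gain grows. We give a short, self-contained proof under the same gain, projection and boundedness assumptions. The original argument needs prior bounds on both the attitude error and the angular velocity error. Ours replaces them with one scalar differential inequality that holds on the whole state space. The result covers every solution whose attitude error stays bounded away from $180^\circ$, as the original proof assumes. It also holds without that assumption once the smallest inertia eigenvalue in the stated initial condition is replaced by the largest. An example shows that the printed initial condition alone is not sufficient.

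## I. Introduction

Quadrotors fly through large rotations, often with uncertain inertia and unknown external moments. Controllers written on $SO(3)$ handle the rotations without local coordinates, and $L_1$ adaptation handles the uncertainty through fast estimation followed by a low-pass filter. Kotaru, Edmonson and Sreenath [1] combined the two. Their Theorem 1 asserts exponential input-to-state stability (e-ISS) of the prediction errors, that is, the errors between the true model and a reference model. This paper simplifies the proof of that theorem.

### A. Related Work

Lyapunov functions made of an energy and a cross term were used for adaptive attitude tracking by Koditschek [2]. The analysis in [1] builds on the version of Lee, Leok and McClamroch [3]. Without disturbances, the usual argument has two stages. The energy first confines the attitude error, and a second function then gives exponential decay [3], [4]. With disturbances, Lee [5] obtains confinement from nested balls and sublevel sets, on a region determined by eigenvalue ratios. The later $\mathcal L_1$Quad design [6] uses a different, piecewise-constant adaptation law. We know of no other proof of the theorem in [1].

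Our main estimate is an elementary inequality of Łojasiewicz type. Applying such inequalities to an energy with a cross term is an established method for damped gradient systems [7], and they also give ISS of perturbed gradient flows [8]. ISS in the presence of several invariant sets is developed in [9].

### B. Challenges

The attitude error vector vanishes at $180^\circ$ as well as at $0^\circ$. The dissipation therefore does not dominate the Lyapunov function everywhere. The proof in [1] takes a uniform bound $\Psi(t)\le\psi<2$ on the configuration error as given. The energy argument of the disturbance-free case does not supply this bound, because the estimation error can add energy.

In addition, transporting the uncertainty between the two body frames creates a term proportional to the angular velocity error. In [1] this error is bounded beforehand on the ground that it decreases. It need not decrease, for instance when it starts at zero.

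### C. Contribution

All results use the gain, projection and boundedness assumptions (A1)–(A3) of Section III.

1. We prove e-ISS from a single inequality, $\dot V\le-b\operatorname{dist}(V,\{0,2\kappa\})+O(\delta)$. Here $0$ and $2\kappa$ are the values of $V$ at the two kinds of equilibria, and $\delta$ is small for large adaptation gain. The inequality gives both confinement and decay. No second Lyapunov function, prior velocity bound or imported stability estimate is needed.
2. The result holds for every positive definite adaptation gain and for the full range of the cross-term constant in [1]. It requires either the standing bound $\Psi(t)\le\psi<2$ of [1], or the initial condition of [1] with $\lambda_{\max}(J)$ in place of $\lambda_{\min}(J)$.
3. Separately, we show that the printed initial condition alone does not give the conclusion. An asymptotic bound still holds from every initial state.

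### D. Organization

Sections II and III recall the model and the controller and state the theorem. Section IV examines the initial condition, and Section V concludes. Appendices A–C contain the whole proof of the theorem. Appendix D serves only Section IV.

## II. Attitude Dynamics with Uncertainties Revisited

Write $x^\times w=x\times w$, and let $\vee$ be the inverse of $x\mapsto x^\times$. The nominal inertia $J$ is symmetric and positive definite, with smallest and largest eigenvalues $\lambda_m$ and $\lambda_M$. The *true model* has inertia $\bar J$ and external disturbance $\theta_e$:
$$\dot R=R\Omega^\times,\qquad \bar J\dot\Omega=M-\Omega\times\bar J\Omega+\theta_e .$$

For a smooth desired motion $\dot R_d=R_d\Omega_d^\times$, set $e_R=\frac12(R_d^TR-R^TR_d)^\vee$ and $e_\Omega=\Omega-R^TR_d\Omega_d$. The moment
$$M=\mu+\Omega\times J\Omega-J(\Omega^\times R^TR_d\Omega_d-R^TR_d\dot\Omega_d)\tag{1}$$
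gives
$$J\dot e_\Omega=\mu+\theta .\tag{2}$$
Equation (2) defines the lumped uncertainty $\theta$. It vanishes when $\bar J=J$ and $\theta_e=0$.

## III. Geometric $L_1$ Adaptation and Its Stability

### A. Reference Model

The *reference model* $(\hat R,\hat\Omega)$ is a copy of the true model with inertia $J$ and no disturbance. Its errors $\hat e_R,\hat e_\Omega$ and its moment $\hat M$ are given by the formulas above with hats. Hence
$$J\dot{\hat e}_\Omega=\hat\mu .\tag{3}$$

### B. Errors between the Two Models

Put $Q=R^T\hat R$ and define
$$e=\tfrac12(Q-Q^T)^\vee,\quad \omega=\hat\Omega-Q^T\Omega,\quad \Psi=\tfrac12\operatorname{tr}(I-Q),\quad \tilde\theta=\hat\theta-Q^T\theta ,$$
where $\hat\theta$ is the estimated uncertainty. Let $\eta=(e,\omega)\in\mathbb R^6$ and $P=JQ^TJ^{-1}Q$. In [1], $e,\omega,\Psi$ are written $\tilde e_R,\tilde e_\Omega,\tilde\Psi$, and the gains $k,d>0$ below are written $\tilde k_R,\tilde k_\Omega$.

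### C. Control Law and Main Result

Let $u=-\hat k_R\hat e_R-d\,\hat e_\Omega-C(s)\hat\theta$, where $\hat k_R>0$ and $C(s)$ is the low-pass filter. The control inputs of [1] are
$$\hat\mu=u+P\hat\theta,\qquad \mu=JQ\big[J^{-1}(u+ke+d\omega)+\omega\times Q^Te_\Omega\big].\tag{4}$$

The adaptation law uses a symmetric positive definite gain $\Gamma$, a convex $C^1$ function $f$, and the signal $y=-P^T(\omega+cJ^{-1}e)$:
$$\dot{\hat\theta}=\operatorname{Proj}_\Gamma(\hat\theta,y)=\Gamma\big(y-\nu\nabla f(\hat\theta)\big).\tag{5}$$
Here $\nu=f\,(\nabla f\cdot\Gamma y)/n$ if both $f$ and $\nabla f\cdot\Gamma y$ are positive at $\hat\theta$, and $\nu=0$ otherwise. The normalization is $n=|\nabla f|^2$ in [1] and $n=\nabla f\cdot\Gamma\nabla f$ in [10]. Either may be used, since the proof of the theorem needs only $\nu\ge0$.

We make the following assumptions, all of which the proof in [1] uses.

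- **(A1)** $0<c<\dfrac{4kd\lambda_m^2}{d^2\lambda_M+4k\lambda_m^2}$. This is exactly positive definiteness of the matrix $W$ in [1].
- **(A2)** $f(Q^T\theta)\le0$ along the solution. This is the hypothesis of the projection inequality [10, Lemma 12] invoked in [1].
- **(A3)** Along the solution, $\theta$ is Lipschitz in time, $|\theta|\le\theta_b$, $|\dot\theta|\le\dot\theta_b$ and $|\tilde\theta|\le\tilde\theta_b$.

Inequalities involving derivatives are understood almost everywhere. With $g=\|\Gamma^{-1}\|$ and $\sigma=\sqrt{k/\lambda_M}$, define
$$\delta=g\tilde\theta_b(\tilde\theta_b+\dot\theta_b)+(g\tilde\theta_b\theta_b)^2,$$
$$V=\tfrac12\omega\cdot J\omega+k\Psi+c\,e\cdot\omega+\tfrac12c\sigma\Psi^2+\tfrac12\tilde\theta\cdot\Gamma^{-1}\tilde\theta .\tag{6}$$
This is the function of [1] with the term $\frac12c\sigma\Psi^2$ added. The added term lets one function handle the whole initial set in (a) below.

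**Theorem 1.** *Consider a solution of (1)–(5) satisfying (A1)–(A3). Suppose that, for some $r\in(0,1]$, one of the following holds:*

- *(a) $\Psi(0)+\dfrac{\lambda_M}{2k}|\omega(0)|^2\le2-2r$;*
- *(b) $\Psi(t)\le2-r$ for all $t$.*

*Then $(e,\omega)$ is e-ISS in the sense of Lyapunov. Precisely, there are constants $\alpha,\beta,K>0$, depending only on $J,k,d,c,r$, such that along the solution*
$$\alpha|\eta|^2\le V\le K(|\eta|^2+\delta),\qquad \dot V\le-\beta V+K\delta,\tag{7}$$
$$|\eta(t)|^2\le2\Psi(t)+|\omega(t)|^2\le K\exp(-\beta t)\,|\eta(0)|^2+K\delta .\tag{8}$$

*Proof.* See Appendix C. ∎

*Remark 1.* The initial condition printed in [1] is
$$\Psi(0)<2,\qquad |\omega(0)|^2<\frac{2k}{\lambda_m}\big(2-\Psi(0)\big).\tag{9}$$
The proof there also assumes (b), so case (b) contains every solution that proof treats. Condition (a) holds for some $r$ exactly when (9) holds with $\lambda_M$ in place of $\lambda_m$. This is also the form of the condition in the disturbance-free result [3, Proposition 1].

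*Remark 2.* The residual $K\delta$ vanishes with the input bound $\tilde\theta_b$. For fixed bounds in (A3) it is $O(\|\Gamma^{-1}\|)$, as in [1].

The projection can supply $\tilde\theta_b$. For $\Gamma\succeq I$ and either normalization, (5) gives $\frac{d}{dt}f(\hat\theta)\le0$ whenever $f(\hat\theta)\ge1$. Thus $f(\hat\theta)\le\max\{1,f(\hat\theta(0))\}$. If $f$ has bounded sublevel sets, this bounds $\hat\theta$ independently of $\Gamma$. As in [1], the bounds on the possibly state-dependent signal $\theta$ remain hypotheses.

## IV. Role of the Initial Condition

Theorem 1 does not claim its conclusion from (9) alone, because that claim is false.

**Proposition 1.** *Let $J=\operatorname{diag}(1,1,2)$, $k=1$, $d=1/20$, $f(x)=800|x|^2-1$, $\theta\equiv0$ and $\Gamma=\gamma I$ with $\gamma\ge1$. Let $c$ satisfy (A1). Consider the initial states*
$$Q(0)=I,\qquad\hat\theta(0)=0,\qquad\omega(0)=(0,0,v),\qquad0\le v\le\sqrt3 .$$
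*The solutions satisfy (9), (A2) and (A3), with $\delta=1/(400\gamma)$. For every sufficiently large $\gamma$:*

1. *at each sufficiently large time $t$, some $v$ gives $|e(t)|=1$;*
2. *for some $v$, $\eta(t)\to0$ and $\Psi(t)\to2$.*

The first statement excludes any exponential estimate with residual below $1$ that is uniform on this compact set of initial states. The second gives a solution along which the two models end $180^\circ$ apart. Along it, neither $V$ nor the Lyapunov function of [1] decays to a small residual.

What remains true from every initial state, and in particular under (9), is an asymptotic gain property in the spirit of [9].

**Proposition 2.** *Every solution on $[0,\infty)$ satisfying (A1)–(A3) obeys $\limsup_{t\to\infty}|\eta(t)|^2\le K'\delta$, where $K'$ depends only on $J,k,d,c$.*

Both propositions are proved in Appendix D.

## V. Conclusion

Under (A1)–(A3), e-ISS of the prediction errors follows from one Lyapunov derivative and the inequality $\min(\Psi,2-\Psi)\le|e|^2$. It holds under the standing attitude bound of [1], and also under the corrected initial condition alone. Boundedness of the angular velocity error comes out as a consequence. As in [1], the theorem compares the true model with the reference model and does not estimate the error relative to the desired trajectory.

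## Appendix A: Mathematical Background

Let $\phi$ be the rotation angle of $Q$. Rodrigues' formula gives $\operatorname{tr}Q=1+2\cos\phi$, $|e|=|\sin\phi|$ and $x\cdot Qx\ge|x|^2\cos\phi$. Hence $\Psi=1-\cos\phi\in[0,2]$ and
$$|e|^2=\Psi(2-\Psi)\ge\min(\Psi,2-\Psi).\tag{10}$$
We also use the identities $e\cdot x=-\frac12\operatorname{tr}(Qx^\times)$, $(x^\times)^2=xx^T-|x|^2I$ and $Q^Tx^\times Q=(Q^Tx)^\times$.

## Appendix B: Error Dynamics

We have $\dot Q=Q\hat\Omega^\times-\Omega^\times Q=Q\omega^\times$. By Appendix A,
$$\dot\Psi=e\cdot\omega,\qquad \dot e\cdot\omega=\tfrac12\big(|\omega|^2\operatorname{tr}Q-\omega\cdot Q\omega\big)\le\big(1-\tfrac12\Psi\big)|\omega|^2 .\tag{11}$$
Differentiating $\omega=\hat e_\Omega-Q^Te_\Omega$ and inserting (2)–(4) gives
$$J\dot\omega=\hat\mu+J(\omega\times Q^Te_\Omega)-JQ^TJ^{-1}(\mu+\theta)=-ke-d\omega+P\tilde\theta .\tag{12}$$

## Appendix C: Lyapunov Analysis

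**Proof of Theorem 1.** The positive constants $a,b,K_1,K_2,K_3$ below depend only on $J,k,d,c$. The upper bound in (A1) reads
$$cd^2/\lambda_m^2<4\sigma^2(d-c).\tag{13}$$

**Step 1: Dissipation.** By (11), (12) and the definition of $y$,
$$\dot V=-D+\tilde\theta\cdot(\Gamma^{-1}\dot{\hat\theta}-y)+\tilde\theta\cdot\Gamma^{-1}(\omega\times Q^T\theta-Q^T\dot\theta),\tag{14}$$
where, with $N=\max(d/\lambda_m,\sigma\Psi)$,
$$\begin{aligned}D&=ck\,e\cdot J^{-1}e+c\,e\cdot(dJ^{-1}-\sigma\Psi I)\omega+d|\omega|^2-c\,\dot e\cdot\omega\\&\ge c\sigma^2|e|^2-cN|e||\omega|+\big(d-c+\tfrac12c\Psi\big)|\omega|^2 .\end{aligned}$$
The last form is positive definite, because (13) and $\Psi^2\le2\Psi$ give
$$cN^2\le cd^2/\lambda_m^2+c\sigma^2\Psi^2<4\sigma^2\big(d-c+\tfrac12c\Psi\big).$$
Since $\Psi$ ranges over a compact interval, $D\ge2a|\eta|^2$ for some $a>0$.

The second term of (14) equals $-\nu\,\tilde\theta\cdot\nabla f(\hat\theta)$. It is nonpositive: if $\nu>0$, convexity and (A2) give $\tilde\theta\cdot\nabla f(\hat\theta)\ge f(\hat\theta)-f(Q^T\theta)>0$.

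The third term is at most $g\tilde\theta_b(\theta_b|\omega|+\dot\theta_b)\le a|\omega|^2+K_1\delta$, with $K_1=1+1/(4a)$. Therefore
$$\dot V\le-a|\eta|^2+K_1\delta .\tag{15}$$

**Step 2: A scalar inequality.** Put $\kappa=k+c\sigma$. Since $\Psi^2=2\Psi-|e|^2$,
$$V=\kappa\Psi+q(\eta)+\tfrac12\tilde\theta\cdot\Gamma^{-1}\tilde\theta,\qquad q(\eta)=\tfrac12\omega\cdot J\omega+c\,e\cdot\omega-\tfrac12c\sigma|e|^2 .\tag{16}$$
Here $q$ is a fixed quadratic form, and the term in $\tilde\theta$ lies in $[0,\delta]$. Let $\rho(V)=\operatorname{dist}(V,\{0,2\kappa\})$. By (10),
$$\rho(V)\le\kappa|e|^2+|q(\eta)|+\delta\le K_2|\eta|^2+\delta .\tag{17}$$
With $b=a/K_2$ and $K_3=K_1+b$, (15) now gives, at every state,
$$\dot V\le-b\,\rho(V)+K_3\delta .\tag{18}$$

**Step 3: Upper bound on $V$.** We claim that, for some $B$ depending only on $J,k,d,c,r$,
$$V\le B(|\eta|^2+\delta)\quad\text{at all times.}\tag{19}$$
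In case (b), (10) gives $\Psi\le|e|^2/r$, and (19) follows from (16).

In case (a), completing the square in $e$ gives
$$q\le\tfrac12(\lambda_M+c/\sigma)|\omega|^2=\kappa\frac{\lambda_M}{2k}|\omega|^2 .$$
Hence $V(0)\le\kappa(2-2r)+\delta$. Let $\delta_0=\kappa r\min(1,b/K_3)$.

- If $\delta<\delta_0$, then $V$ starts below $\kappa(2-r)$. At that level $\rho=\kappa r$, so the right side of (18) is negative at and near it. Thus $V\le\kappa(2-r)$ at all times, and $\rho(V)\ge\min(V,\kappa r)\ge rV/2$.
- If $\delta\ge\delta_0$, then $V\le\rho(V)+2\kappa\le\rho(V)+2\kappa\delta/\delta_0$.

Either way, (17) gives (19).

**Step 4: Conclusion.** Multiplying (13) by $c$ and using $4c(d-c)\le d^2$ shows that $c^2<\sigma^2\lambda_m^2\le k\lambda_m$. (The same observation appears in [4] for a related controller.) As $|e|^2\le2\Psi$, there is $\alpha>0$ with
$$V\ge k\Psi-c\sqrt{2\Psi}\,|\omega|+\tfrac12\lambda_m|\omega|^2\ge\alpha(2\Psi+|\omega|^2)\ge\alpha|\eta|^2 .$$
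By (15) and (19), $\dot V\le-\beta V+(a+K_1)\delta$ with $\beta=a/B$. Integrating, and using (19) at $t=0$, we obtain
$$V(t)\le B\exp(-\beta t)\,|\eta(0)|^2+\big(B+(a+K_1)/\beta\big)\delta .$$
Taking $K$ large enough proves (7) and (8). ∎

## Appendix D: Proofs for Section IV

**Proof of Proposition 1.** Condition (9) reads $v^2<4$, and (A2) holds because $f(0)=-1$. Remark 2 gives $|\hat\theta|\le1/20$, so (A3) holds with the stated $\delta$. Since $\theta\equiv0$, (14) and (11) give
$$\dot V\le-2a|\eta|^2\le-4a|\dot\Psi| .\tag{20}$$
The system for $(Q,\omega,\hat\theta)$ is locally Lipschitz and its solutions are bounded. They therefore exist for all time and depend continuously on $v$.

Let $z=(0,0,1)$. By uniqueness, $Q=\exp(\phi z^\times)$ and $\hat\theta=hz$, where the real angle $\phi$ satisfies
$$2\ddot\phi=-\sin\phi-\dot\phi/20+h,\qquad\phi(0)=0,\qquad\dot\phi(0)=v,\qquad|h|\le1/20 .$$
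By (16), $V\ge2\kappa$ when $\phi=\pi$, and $V\le2\kappa+\delta$ when $\dot\phi=0$. Choose $\gamma$ so large that $\delta<\min(8a,2\kappa)$.

Take $v=\sqrt3$ and set $E=\dot\phi^2+1-\cos\phi$. While $0<\dot\phi\le2$, we have $|dE/d\phi|=|h-\dot\phi/20|\le3/20$. For $\phi\le2\pi$ this gives $|E-3|<0.95$, and so $0.05<\dot\phi^2<3.95$. Hence $\phi$ reaches $2\pi$ with positive speed.

This solution never returns to $\pi$. To do so it would first have to stop above $2\pi$, with $V\le2\kappa+\delta$. It would then travel from $2\pi$ to $\pi$, which lowers $V$ by at least $8a$ by (20). It would thus arrive at $\pi$ with $V<2\kappa$, which is impossible.

For all large $t$ we therefore have $\phi(t)>\pi$ when $v=\sqrt3$, whereas $\phi\equiv0$ when $v=0$. By continuity, some $v$ gives $\phi(t)=\pi/2$. This proves the first statement.

Likewise, some $v$ gives $\phi(t)=\pi$. The compact sets $\{v\in[0,\sqrt3]:V(t)\ge2\kappa\}$ are thus nonempty, and they decrease in $t$ by (20). For $v$ in their intersection, $V\ge2\kappa$ at all times. By (20), $\eta$ is square integrable. Its derivative is bounded, so $\eta\to0$. By (10), $\Psi$ tends to $0$ or to $2$. The first alternative would give $\limsup V\le\delta<2\kappa$, so $\Psi\to2$. ∎

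**Proof of Proposition 2.** Steps 1 and 2 of Appendix C use no initial condition. Their estimates persist when $\delta$ is increased, so it suffices to treat $\delta>0$. Implied constants below depend only on $J,k,d,c$.

By (18), $\dot V\le-K_3\delta$ whenever $V$ lies outside $S=\{x\ge0:\rho(x)\le2K_3\delta/b\}$. Since $V\ge0$, it eventually stays in one of the at most two components of $S$. Each has length $O(\delta)$.

On any later time interval of length one, integrating (15) gives $\int|\eta|^2=O(\delta)$. Hence $|\eta|^2=O(\delta)$ at some point of the interval. The formula $\dot e\cdot x=-\frac12\operatorname{tr}(Q\omega^\times x^\times)$ and the Cauchy–Schwarz inequality give $|\dot e|\le|\omega|$. So $|e|^2=O(\delta)$ throughout the interval.

By (11), $\Psi$ varies by $O(\delta)$ on the interval. By (16), so does $q$. Since $q=O(\delta)$ at one point, $q=O(\delta)$ throughout. Finally,
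$$q\ge\tfrac14\lambda_m|\omega|^2-\big(c^2/\lambda_m+\tfrac12c\sigma\big)|e|^2$$
gives $|\omega|^2=O(\delta)$. ∎
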